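# A Sharp Scaling Threshold for Bounded VIP Counts in Named Data Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled Virtual Interest Packet (VIP) algorithm for Named Data Networking accounts for interest suppression by dividing the VIP arrivals at each node by a factor $\theta>1$. We ask whether this keeps the VIP counts small in a large network. We study the virtual plane with unrestricted routes and bounded i.i.d. requests at load $\rho$, and measure counts relative to the largest per-slot traffic of a node.

For symmetric link capacities, the answer changes at $\theta=1+\rho$. Above this threshold, for any number of objects, the counts at every node obey an exponential tail bound that does not depend on the size or topology of the network. For $\max\{1,\rho\}<\theta<1+\rho$, the algorithm is stable, but a count can reach order $\theta^N$ on an $N$-node path with unequal capacities, and a power of $N$ in a bounded-degree network with unit capacities. When $\rho\le1$, the unscaled algorithm keeps the counts of the same instances at $O(N)$ and $O(\log N)$.

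For single-object demand we prove matching upper bounds. The order $\theta^N$ is the worst case under constant arrivals. With unit capacities and bounded per-node traffic, the worst-case exponent of $N$ is exactly $\ln\theta\big/\ln\frac{\rho+\theta-1}{\rho-\theta+1}$. We also give the threshold and the exponent for asymmetric links.

**Keywords:** named data networking, interest suppression, backpressure, caching, phase transition

## 1. Introduction

In Named Data Networking (NDN) [1, 2], a user asks for content by name. The request travels as Interest Packets, and any node holding the content may answer with Data Packets. A router that is already waiting for some content suppresses further requests for it. Suppression saves bandwidth, but it also hides the demand from the interior of the network.

The VIP framework of Yeh et al. [3] recovers this demand by counting virtual interest packets (VIPs) at every node. The counts drive backpressure forwarding and decide which objects are cached. Lai et al. [4] bring suppression into the framework by dividing the VIP arrivals at each node by a factor $\theta\ge1$. They prove that the resulting algorithm is throughput optimal in the virtual plane, and note that their bound on the total count improves as $\theta$ grows. The choice of $\theta$ is left to the designer.

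In this paper, we ask whether scaling the VIPs down actually makes the counts smaller. The existing analysis does not answer this, for two reasons. First, it bounds a sum over the whole network, which allows a single count to grow with the number of nodes. Second, scaling has two opposing effects. It removes VIPs at every hop, but it also lets a node forward VIPs to a neighbor whose count is up to $\theta$ times its own.

We determine which effect wins, assuming unrestricted routes and bounded i.i.d. arrivals. Let $\rho$ be the load relative to the unscaled stability region, and let $\kappa\ge1$ bound the ratio of the capacities of opposite links. We first show that if $\theta>\kappa+\rho$, then every count has an exponential tail, uniformly over all networks with given per-node traffic and number of objects. This remains true for adaptive factors that never fall below such a $\theta$.

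We then show that the threshold is sharp. For $\max\{1,\rho\}<\theta<\kappa+\rho$, there are networks in which the counts grow by a factor of about $\theta$ per hop. For $\rho\le1$, the unscaled counts in these networks are at most linear in the number of hops. Finally, for single-object demand, we prove matching upper bounds. In particular, we find exactly which capacity-weighted moments of the counts are bounded uniformly over networks. For symmetric links, the factors $\theta>1$ that give size-independent counts at every load $\rho<1$ are precisely those with $\theta\ge2$.

Backpressure is due to Tassiulas and Ephremides [5]. Weights that discount the downstream queue also arise in processing networks [6] and in cloud networks with flow scaling [7]. For unscaled backpressure, the backlog of a route can be quadratic in its length [8]. The closest result to ours is that of Stolyar [9] for a continuous-time tandem. There the queues are bounded uniformly in the length of the tandem below load $1/4$, are unbounded above it, and grow at least linearly above load $1/2$. Size-independent moment bounds are known for certain utility-maximizing allocations on lattices [10], and for backpressure on graphs of polynomial growth with routes of bounded size [11]. Our bound above the threshold needs no condition on degrees, graph growth or route lengths. We know of no earlier result showing that scaling can make backpressure queues exponentially larger.

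Our upper bounds adapt known tools. We use the exponential drift method of Hajek [12], and compare fluctuations with the available service as in [13]. Moment bounds from polynomial Lyapunov functions appear, for example, in [10]. The induction over sets of large queues in Appendix C follows the analysis of unscaled balancing in [14, 15].

## 2. Network Model

We use the model of [3, 4]. The network is a connected directed graph $(\mathcal N,\mathcal L)$ with $N\ge2$ nodes, in which every link has a reverse link. There are $K$ data objects of size $D$, and object $k$ has a content source $src(k)$.

Data return along the reverse of the request path. Link $(a,b)$ can therefore carry $c_{ab}\triangleq C_{ba}/D>0$ VIPs per slot, where $C_{ba}$ is the capacity of $(b,a)$ in bits per slot. We assume throughout that routes are unrestricted, so that every link may carry every object, and that

$$c_{ab}\le\kappa\,c_{ba}\qquad\text{for all }(a,b)\in\mathcal L .$$

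The links are *symmetric* if $\kappa=1$. Write $c_n^{out}\triangleq\sum_b c_{nb}$ and $c_n^{in}\triangleq\sum_a c_{an}$.

Node $n$ can cache $\ell_n$ objects, and can serve $r_n$ requests per slot for each cached object. We set $r_n=0$ if $\ell_n=0$, and define $\ell\triangleq\max\{1,\max_n\ell_n\}$.

Let $A_n^k(t)\ge0$ be the exogenous requests for object $k$ at node $n$ in slot $t$, with $A^k_{src(k)}(t)=0$. The vectors $\mathbf A(t)$ are real valued and i.i.d. over time, with mean $\boldsymbol\lambda$ and with $\sum_kA_n^k(t)\le A_{n,\max}$. Arrivals are *constant* if $\mathbf A(t)=\boldsymbol\lambda$ for all $t$. Demand is *single-object* if only object 1 is requested, and in that case we drop the index $k$.

Finally, define

$$w_n\triangleq c_n^{out}+r_n,\qquad \Gamma\triangleq\max_n\left(c_n^{out}+c_n^{in}+\ell_nr_n+A_{n,\max}\right).$$

The quantity $\Gamma$ bounds the traffic of one node in one slot, and is the natural unit for the counts.

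## 3. VIP Framework

We now recall the scaled virtual plane of [4], with a common factor $\theta\ge1$. Node $n$ keeps a count $V_n^k(t)$ for each object $k$. All counts are zero at $t=1$, and $V^k_{src(k)}(t)=0$ for all $t$. Let $\mu_{ab}^k(t)$ be the rate allocated to object $k$ on link $(a,b)$, let $F_{ab}^k(t)$ be the amount sent, and let $s_n^k(t)\in\{0,1\}$ be the caching state. For $n\ne src(k)$,

$$V_n^k(t+1)=\bigg(\Big(V_n^k(t)-\sum_b\mu_{nb}^k(t)\Big)^{+}+\frac{A_n^k(t)+\sum_aF_{an}^k(t)}{\theta}-r_ns_n^k(t)\bigg)^{+}.\tag{1}$$

We require only that

$$0\le F_{ab}^k(t)\le\mu_{ab}^k(t),\qquad \sum_bF_{nb}^k(t)\ge\min\Big\{V_n^k(t),\sum_b\mu_{nb}^k(t)\Big\}.\tag{2}$$

Thus a node with too few VIPs may divide them among its links in any way, and may also fill the allocation with null VIPs.

**Algorithm 1 (Scaled Forwarding and Caching [4]).** In each slot $t$, do the following, breaking ties arbitrarily.

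**Forwarding:** On each link $(a,b)$, compute

$$W_{ab}^k(t)\triangleq V_a^k(t)-V_b^k(t)/\theta,\qquad W_{ab}^*(t)\triangleq\max_k\big(W^k_{ab}(t)\big)^+ .$$

If $W_{ab}^*(t)>0$, allocate the rate $c_{ab}$ to a maximizing object. Otherwise allocate nothing.

**Caching:** At each node $n$, maximize $\sum_kV_n^k(t)s_n^k(t)$ subject to $\sum_ks_n^k(t)\le\ell_n$.

For $\theta=1$ this is the algorithm of [3], which we call *unscaled*.

To compare different factors, we need a notion of load that does not involve $\theta$. We say that $\boldsymbol\lambda$ has *load at most* $\rho>0$ if there are $f_{ab}^k\ge0$ and $\bar s_n^k\in[0,1]$, with $\sum_kf_{ab}^k\le c_{ab}$ and $\sum_k\bar s_n^k\le\ell_n$, such that

$$\lambda_n^k\le\rho\Big(\sum_bf_{nb}^k-\sum_af_{an}^k+r_n\bar s_n^k\Big)\qquad\text{for all }k\text{ and }n\ne src(k).\tag{3}$$

The rates of load at most 1 form the unscaled stability region of [3].

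Let $g_n^k\ge0$ be any weights with $g^k_{src(k)}=0$. Multiplying (3) by $g_n^k$ and summing gives

$$\sum_{n,k}\lambda_n^kg_n^k\le\rho\sum_{(a,b)\in\mathcal L}c_{ab}\max_k\big(g_a^k-g_b^k\big)^++\rho\sum_nr_n\max_{s}\sum_kg_n^ks^k,\tag{4}$$

where $s$ ranges over the feasible caching states of node $n$. Suppose that $g_n^k=\psi_n(V_n^k(t))$, with $\psi_n$ nondecreasing and $\psi_n(0)=0$. Then Algorithm 1 attains the last maximum in (4), since it caches the objects with the largest positive counts.

## 4. VIP Counts Under Scaled Control

We first show that strong enough scaling bounds the counts at every node and at every time.

**Theorem 1 (Bounded Counts Above the Threshold).** *Let the load be at most $\rho$, and let $\theta>\kappa+\rho$. There is a constant $M$, depending only on $\theta,\rho,\kappa$, such that under Algorithm 1,*

$$\mathbb P\Big[\sum_kV_n^k(t)>M\,\Gamma\,\ell\,(K+x)\Big]\le e^{-x}\qquad\text{for all }n,\ t\text{ and }x\ge0.\tag{5}$$

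*The same bound holds if $\theta$ is replaced, in (1) and in the forwarding weights, by factors that depend on the node, the object and the history, provided that they are always at least $\theta$.*

*Proof.* See Appendix A. ∎

For symmetric links, Theorem 1 applies with $\theta=2$ at every load $\rho<1$. It also covers the moving-average factors used in the experiments of [4], once they are clipped from below at 2.

To see where the threshold comes from, consider one object and a node $n$ without a cache. Two neighbors whose counts differ by a factor less than $\theta$ send VIPs to each other. If this happens at full rate on all links of $n$, then the mean change of its count is

$$\frac{\lambda_n+c_n^{in}}{\theta}-c_n^{out}.\tag{6}$$

Since $\lambda_n\le\rho c_n^{out}$ and $c_n^{in}\le\kappa c_n^{out}$, this is negative when $\theta>\kappa+\rho$. Below the threshold it can be positive. The count then rises until it reaches $\theta$ times that of a neighbor, which shuts off an incoming link.

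The next theorem shows that this rise can be repeated over arbitrarily many hops without increasing the load. For $\max\{1,\rho\}<\theta<\kappa+\rho$, define

$$d_*\triangleq\frac{\kappa\theta+\rho-1}{\kappa+\rho-\theta},\qquad \alpha_*\triangleq\frac{\ln\theta}{\ln d_*}.\tag{7}$$

Since $d_*-\theta=(\theta-1)(\theta+1-\rho)/(\kappa+\rho-\theta)>0$, we have $0<\alpha_*<1$. At $\theta=\kappa+\rho$ we set $\alpha_*=0$.

**Theorem 2 (Large Counts Below the Threshold).** *Let $\max\{1,\rho\}<\theta<\kappa+\rho$ and $0<\alpha<\alpha_*$. There is a constant $M$, depending only on $\theta,\rho,\kappa,\alpha$, for which the following instances exist. Each has constant single-object arrivals of load at most $\rho$.*

*(a) For every $N\ge5$, there is a path with $N$ nodes and no caches on which Algorithm 1 keeps some count at or above $\Gamma\theta^N/M$ for all large $t$.*

*(b) For infinitely many $N$, there is a network with $N$ nodes, with all $c_{ab}\in\{1,\kappa\}$, and with degrees and $\Gamma$ at most $M$, on which Algorithm 1 keeps some count at or above $N^\alpha/M$ for all large $t$.*

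*(c) If $\rho\le1$, the unscaled algorithm keeps all counts at most $\Gamma N$ in (a), and at most $M\ln N$ in (b). For any $\rho$ in the stated range, a static policy in the scaled plane keeps all counts at most $\Gamma$ in both cases.*

*Proof.* See Appendix B. ∎

By part (c), the large counts are caused by the scaled forwarding rule, and are not forced by the demand. On the path, for $\rho\le1$, scaling raises even the total count from at most $\Gamma N^2$ to at least $\Gamma\theta^N/M$. The bound of [4] does not detect this, because it is inversely proportional to the smallest slack of any queue, and the capacities along the path decay geometrically. Part (b) needs no such spread of capacities. Remark 1 in Appendix B extends its lower bound to Poisson requests, on links whose capacity is logarithmic in $N$.

We next show that both growth rates are the worst possible for single-object demand. Let $v_n(t)\triangleq\max_kV_n^k(t)$, and consider the moment bound

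$$\frac1t\sum_{\tau=1}^t\sum_nw_n\,\mathbb E\big[(v_n(\tau)/\Gamma)^p\big]\le M\sum_nw_n\qquad\text{for all }t.\tag{8}$$

**Theorem 3 (Upper Bounds Up to the Threshold).** *Let the load be at most $\rho$, let $\max\{1,\rho\}<\theta\le\kappa+\rho$, and let $p\ge1$. Under Algorithm 1, the following hold.*

*(a) For constant single-object arrivals, $V_n(t)\le\frac{\theta+1}{\theta-1}\Gamma\theta^N$ for all $n$ and $t$. If $\theta=\kappa+\rho$, then $V_n(t)\le\frac{\theta}{\theta-1}\Gamma$.*

*(b) There is a constant $M=M(\theta,\rho,\kappa,p)$ such that (8) holds for all networks and all single-object arrivals if and only if $p\,\alpha_*<1$.*

*(c) For any number of requested objects, (8) holds with $M=M(\theta,\rho,\kappa,p,\ell)$ whenever*

$$p<p_0\triangleq1+\frac{(\theta-\rho)(\theta-1)}{(1+\kappa)\,\theta\,(\theta+\rho)}.$$

*Proof.* See Appendix C. ∎

To interpret (8), consider a family of networks with all $c_{ab}\ge1$ and with $\Gamma$ bounded. Then $1\le w_n\le\Gamma$, so by Jensen's inequality the time average of $\mathbb E[\max_nv_n(t)]$ is $O(N^{1/p})$. For single-object demand, it is therefore $O(N^\alpha)$ for every $\alpha>\alpha_*$. Theorem 2(b) gives such a family with growth $\Omega(N^\alpha)$ for every $\alpha<\alpha_*$. Hence $\alpha_*$ is the exact worst-case exponent over these families.

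With several requested objects and bounded cache sizes, the threshold is still $\kappa+\rho$, by Theorems 1 and 2. Below it, the worst-case exponent lies between $\alpha_*$ and $1/p_0<1$. We do not determine its value.

## 5. Numerical Evaluation

Table 1 evaluates (7) for symmetric links. The entries are values of the formulas, not simulation results.

| $\theta$ | $d_*$ at $\rho=0.5$ | $\alpha_*$ at $\rho=0.5$ | $d_*$ at $\rho=0.9$ | $\alpha_*$ at $\rho=0.9$ |
|---|---|---|---|---|
| 1.1 | 1.50 | 0.235 | 1.25 | 0.427 |
| 1.2 | 2.33 | 0.215 | 1.57 | 0.403 |
| 1.4 | 9.00 | 0.153 | 2.60 | 0.352 |
| 1.6 | – | bounded | 5.00 | 0.292 |
| 1.8 | – | bounded | 17.0 | 0.207 |
| 2.0 | – | bounded | – | bounded |

*Table 1: Critical growth ratio and single-object exponent. "Bounded" means that Theorem 1 applies.*

The construction in Theorem 2 needs the capacity to grow by a factor greater than $d_*$ from one layer to the next. For moderate scaling this is a mild condition. Take $\theta=1.2$ and $\rho=0.9$, and an interior node of a binary tree with unit capacities and request rate $0.9$. Then (6) equals $3.9/1.2-3=0.25>0$, so binary branching suffices.

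For symmetric links, $\ln d_*>2(\theta-1)/\rho$ and $\ln\theta<\theta-1$, so $\alpha_*<\rho/2$. The exponent tends to $\rho/2$ as $\theta\downarrow1$, and to zero at the threshold. With unequal capacities the behavior is different. The worst-case growth rate $\theta^N$ increases with $\theta$ all the way to the threshold, where, for constant single-object arrivals, the counts drop to $O(\Gamma)$.

## 6. Conclusion

We studied how the scaling factor affects the VIP counts in large networks with unrestricted routes and bounded i.i.d. requests. Above the threshold $\kappa+\rho$, the counts are bounded independently of the network size. Between $\max\{1,\rho\}$ and the threshold, they can grow geometrically from hop to hop, and we found the worst-case growth for single-object demand. For symmetric links at load below 1, keeping every factor at least 2 avoids this growth.

The exact exponent for several objects remains open, as does uniform boundedness at the threshold itself under random arrivals. Our results concern the virtual plane, and make no claim about delay in the actual plane.

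## Appendix A: Proof of Theorem 1

The model is unchanged if capacities, cache rates, arrivals and counts are multiplied by a common constant. We may therefore take $\Gamma=1$. Let $\mathcal F_t$ contain the history and the decisions of slot $t$, but not $\mathbf A(t)$. We omit the argument $t$, and write $\Delta$ for the change from $t$ to $t+1$.

Let $X_n\triangleq\sum_k|\Delta V_n^k|$. By (3), $\sum_k\lambda_n^k\le\rho(c_n^{out}+\ell_nr_n)$. Since also $c_n^{in}\le\kappa c_n^{out}$, we have

$$X_n\le1,\qquad \mathbb E[X_n\mid\mathcal F_t]\le Rw_n,\qquad\text{where } R\triangleq(1+\kappa+\rho)\ell.\tag{9}$$

If $V_n^k\ge1$, then neither truncation in (1) is active, and

$$\Delta V_n^k\le\frac{A_n^k+\sum_a\mu_{an}^k}{\theta}-\sum_b\mu_{nb}^k-r_ns_n^k.\tag{10}$$

Define the constants

$$\gamma\triangleq1-\frac{\kappa+\rho}{\theta},\qquad H\triangleq\frac{2R}{\gamma},\qquad \eta\triangleq\frac{\gamma}{4R},\qquad z_0\triangleq2K(1+H).$$

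Let $\phi(0)=0$ and $\phi'(x)=\min\{1,(x-1)^+/H\}$. Then $x-(1+H)\le\phi(x)\le x$, and $\phi'$ is $1/H$-Lipschitz. We track

$$Z_n\triangleq\sum_k\phi(V_n^k).$$

First, we bound the drift of $Z_n$. Put $g^k\triangleq\phi'(V_n^k)\in[0,1]$. By Taylor's theorem and $X_n\le1$,

$$\Delta Z_n\le\sum_kg^k\Delta V_n^k+\frac{X_n}{2H}.\tag{11}$$

Whenever $g^k>0$ we have $V_n^k>1$, so (10) applies. Moreover, (4), with weights supported on node $n$, gives

$$\sum_k\lambda_n^kg^k\le\rho\Big(c_n^{out}+r_n\sum_kg^ks_n^k\Big).\tag{12}$$

Consider an outgoing link $(n,b)$. If $W_{nb}^*\ge1+H$, the link is allocated to an object with $V_n^k\ge1+H$, and hence $\sum_kg^k\mu_{nb}^k=c_{nb}$. Otherwise $V_n^k<1+H+V_b^k/\theta$ for every $k$, and summing over $k$ gives

$$Z_n\le K(1+H)+\frac{Z_b+K(1+H)}{\theta}\le z_0+\frac{Z_b}{\theta}.\tag{13}$$

Similarly, if $Z_n>z_0$, then the largest count at $n$ exceeds $1+H$, so that $r_n\sum_kg^ks_n^k\ge r_n$. Combining these facts with (9)–(12), and using $1-\rho/\theta\ge\gamma$ and $R/(2H)=\gamma/4$, we obtain

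$$\mathbb E[\Delta Z_n\mid\mathcal F_t]\le-\frac{3\gamma}{4}w_n+r_n\mathbf 1[Z_n\le z_0]+\sum_bc_{nb}\mathbf 1[Z_n\le z_0+Z_b/\theta].$$

Next, we pass to exponential moments. We have $|\Delta Z_n|\le X_n\le1$, and so $\eta\,\mathbb E[(\Delta Z_n)^2\mid\mathcal F_t]\le\gamma w_n/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\big[e^{\eta Z_n(t+1)}\mid\mathcal F_t\big]\le\Big(1-\frac{\eta\gamma w_n}{2}\Big)e^{\eta Z_n}+\eta e^{\eta z_0}\Big(r_n+\sum_bc_{nb}e^{\eta Z_b/\theta}\Big).\tag{14}$$

Define $Y>1$ by $Y^{1-1/\theta}=2e^{\eta z_0}/\gamma$. We claim that $\mathbb E[e^{\eta Z_n(t)}]\le Y$ for all $n$ and $t$. This is true at $t=1$. If it is true at time $t$, then Jensen's inequality gives $\mathbb E[e^{\eta Z_b/\theta}]\le Y^{1/\theta}$ for every $b$. The first coefficient in (14) is positive because $w_n\le1$. Therefore

$$\mathbb E\big[e^{\eta Z_n(t+1)}\big]\le\Big(1-\frac{\eta\gamma w_n}{2}\Big)Y+\eta w_ne^{\eta z_0}Y^{1/\theta}=Y,$$

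which proves the claim.

Finally, $\sum_kV_n^k\le Z_n+z_0/2$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$\sum_kV_n^k\le\frac{z_0}{2}+\frac{\theta}{\theta-1}\Big(z_0+\frac{\ln(2/\gamma)}{\eta}\Big)+\frac x\eta .$$

Here $z_0=O(K\ell)$ and $1/\eta=O(\ell)$, with constants depending only on $\theta,\rho,\kappa$. This proves (5).

The scaling factors entered only through (9), (10) and (13). Each of these remains valid when the factors are at least $\theta$, which proves the last assertion. ∎

## Appendix B: Proof of Theorem 2

Both families are *layered networks*, defined as follows. The nodes lie in layers $0,1,\dots,h+3$, and each edge joins two consecutive layers. An edge of weight $u$ has VIP capacity $u$ *outward*, toward the higher-numbered layer, and capacity $\kappa u$ *inward*. Let $i_n$ and $o_n$ be the total weights of the edges from $n$ to the previous and the next layer. Then

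$$c_n^{out}=o_n+\kappa i_n,\qquad c_n^{in}=\kappa o_n+i_n .$$

One node of the last layer is the content source. Every other node of that layer has $\ell_n=1$ and $r_n=i_n$. There are no other caches, and the last layer has no requests. Every node outside it has $o_n>i_n$ and request rate

$$\lambda_n=\rho(o_n-i_n).$$

Saturating all outward links and always caching object 1 satisfies (3), so the load is at most $\rho$.

Let $J$ be an upper bound on $c_n^{out}+c_n^{in}+2\lambda_n$ over layers $0,\dots,h+1$. Define the levels

$$m_j\triangleq J\,\frac{\theta+1}{\theta-1}+J\theta^{h+1-j},\qquad 0\le j\le h+1.$$

They decrease with $j$, and for $j\le h$ they satisfy

$$m_{j+1}-J=\frac{m_j+J}{\theta}>J.\tag{15}$$

**Lemma 1.** *Suppose that $\underline A_n\le A_n(\tau)\le2\lambda_n$ for all $n$ and all $t_0\le\tau<t$, where*

*(i) $\sigma_n\triangleq(\underline A_n+c_n^{in})/\theta-c_n^{out}>0$ in layers $0,\dots,h$;*

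*(ii) $\sigma_n\triangleq\underline A_n/\theta-\kappa i_n>0$ in layer $h+1$;*

*(iii) $\underline A_n>\theta^2(m_{h+1}+J)$ in layer $h+2$.*

*Let $\sigma\triangleq\min_n\sigma_n$. If $t-t_0\ge3+Nm_0/\sigma$, then under Algorithm 1, from any state at time $t_0$, every node $n$ in a layer $j\le h+1$ has $V_n(t)\ge m_j$.*

*Proof.* In the given slots, each count in layers $0,\dots,h+1$ changes by at most $J$ per slot. By (1) and (iii), every count in layer $h+2$ is at least $\theta(m_{h+1}+J)$ from time $t_0+1$ on.

First, consider a node $n$ in layer $h+1$ at such a time $\tau$. If $V_n(\tau)\le m_{h+1}+J$, then its outward links have nonpositive weight and are idle, so its count rises by at least $\sigma_n$. Otherwise $V_n(\tau+1)\ge m_{h+1}$. After $\lceil m_{h+1}/\sigma\rceil$ further slots, all counts in layer $h+1$ are therefore at least $m_{h+1}$, and they remain so.

From then on, consider the total deficit

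$$\Phi(\tau)\triangleq\sum_{j=0}^{h}\ \sum_{n\text{ in layer }j}\big(m_j-V_n(\tau)\big)^+ .$$

Let $\mathcal D$ be the set of nodes that contribute a positive term at time $\tau+1$, and suppose that it is nonempty. Then

$$\Phi(\tau+1)\le\Phi(\tau)-\sum_{n\in\mathcal D}\big(V_n(\tau+1)-V_n(\tau)\big).\tag{16}$$

Take $n\in\mathcal D$ in layer $j$, and a neighbor $a\notin\mathcal D$. Node $a$ lies in layer $j-1$ or $j+1$, so $V_a(\tau+1)\ge m_{j+1}$. By (15),

$$V_a(\tau)\ge m_{j+1}-J=\frac{m_j+J}{\theta}>\frac{V_n(\tau)}{\theta},\qquad V_a(\tau)>J\ge c_a^{out}.$$

Thus link $(a,n)$ is allocated, and $F_{an}(\tau)=c_{an}$ by (2). In other words, every link entering $\mathcal D$ runs at full rate.

The nodes of $\mathcal D$ have no caches. By (1) and (2),

$$\sum_{n\in\mathcal D}\big(V_n(\tau+1)-V_n(\tau)\big)\ge\sum_{n\in\mathcal D}\Big(\frac{\underline A_n+\sum_aF_{an}(\tau)}{\theta}-\sum_bF_{nb}(\tau)\Big).$$

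On the right, a link leaving $\mathcal D$ has coefficient $-1$, and a link inside $\mathcal D$ has coefficient $1/\theta-1<0$. Replacing the flows on these links by their capacities can only decrease the sum. The sum is therefore at least $\sum_{n\in\mathcal D}\sigma_n\ge\sigma$.

By (16), $\Phi(\tau+1)\le(\Phi(\tau)-\sigma)^+$, and this also holds when $\mathcal D$ is empty. Since $\Phi\le(N-1)m_0$ always, the deficit vanishes within $\lceil(N-1)m_0/\sigma\rceil$ slots and stays zero. The three waiting times add up to at most $3+Nm_0/\sigma$. ∎

We apply the lemma to constant arrivals, with $\underline A_n=\lambda_n$. In layers $0,\dots,h$,

$$\theta\sigma_n=(\kappa+\rho-\theta)\,o_n-(\kappa\theta+\rho-1)\,i_n ,$$

so condition (i) is equivalent to $o_n>d_*i_n$. Below, implied constants depend only on $\theta,\rho,\kappa,\alpha$.

**Part (a).** Let $h=N-4$, place one node in each layer, and put $d\triangleq(1+1/h)d_*$. For $0\le j\le h$, give the edge between layers $j$ and $j+1$ the weight $d^{\,j-h}$. Then (i) holds.

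Give the last two edges weights $q_1$ and $q_2$. We first choose $q_1$ large enough for (ii). All earlier weights are at most 1, so we can then fix $J$ independently of $h$. Finally, we choose $q_2$ large enough for (iii). None of these choices depends on $h$, so $\Gamma=O(1)$. By Lemma 1, the count in layer 0 is eventually at least $m_0\ge J\theta^{N-3}$.

**Part (b).** Since $\alpha<\alpha_*$, there are positive integers $q,q'$ such that $d\triangleq q'/q$ satisfies $d_*<d\le\theta^{1/\alpha}$. All edges have weight 1. Layers $0,\dots,h+1$ have sizes $N_0=q$ and $N_{j+1}=\lceil dN_j\rceil$.

For $j\le h$, give each node of layer $j$ exactly $q'$ outward edges. Assign their other ends, node by node, to layer $j+1$ in cyclic order. There are no parallel edges, because $N_{j+1}\ge q'$. Each node of layer $j+1$ receives between 1 and $q$ edges, because $1\le q'N_j/N_{j+1}\le q$. Hence $o_n=dq>d_*i_n$ in layers $0,\dots,h$, and (i) holds.

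Give each node of layer $h+1$ its own $q_1$ neighbors in layer $h+2$. Give each of those its own $q_2$ neighbors in layer $h+3$. As before, choose the integer $q_1$, then $J$, then the integer $q_2$, independently of $h$, so that (ii) and (iii) hold.

The network is connected, since layers 0 and 1 form a complete bipartite graph and every later node has a neighbor in the previous layer. The degrees and $\Gamma$ are $O(1)$. By induction, $qd^j\le N_j\le\big(q+\frac1{d-1}\big)d^j$, so $N=\Theta(d^h)$. By Lemma 1, the counts in layer 0 are eventually at least

$$J\theta^{h+1}\ge Jd^{\alpha h}=\Omega(N^\alpha).$$

**Part (c).** Let $\rho\le1$, and run the unscaled algorithm. We show by induction on $t$ that $V_n(t)\le(h+4-j)\Gamma$ for every node $n$ in layer $j$.

At a caching node of the last layer, a zero count rises by at most $\Gamma$. A positive count does not rise, because the object is cached and $r_n=c_n^{in}$.

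Now let $j\le h+2$. If $V_n(t)\le(h+3-j)\Gamma$, the bound holds at $t+1$. Otherwise $V_n(t)$ exceeds $\Gamma$ and all counts in layer $j+1$. Node $n$ then sends $o_n$ outward and receives nothing from layer $j+1$. Its count changes by at most

$$\lambda_n+i_n-o_n=(\rho-1)(o_n-i_n)\le0 .$$

This completes the induction. We have $h+4=N$ in (a), and $h=O(\ln N)$ in (b).

For the static policy, allocate every outward link and every cache to object 1, and leave the inward links idle. The counts in the last layer stay zero. Any other node has scaled arrivals of at most $(\lambda_n+i_n)/\theta\le\max\{1,\rho\}\,o_n/\theta\le o_n$ per slot. Its count therefore never exceeds $o_n\le\Gamma$. ∎

**Remark 1 (Poisson Requests).** In part (b), the pair $(i_n,o_n)$ takes values in a finite set that does not depend on $h$. Hence (i)–(iii) hold with $\underline A_n=(1-\varepsilon)\lambda_n$ for a fixed $\varepsilon\in(0,1)$, and with $\sigma=\Omega(1)$. Since $\theta<d$, the waiting time in Lemma 1 is $O(N^2)$.

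Multiply all capacities, cache rates and request rates by $\nu$. This multiplies $J$, $m_j$ and $\sigma$ by $\nu$, and leaves the waiting time unchanged. A Poisson arrival misses the interval $[(1-\varepsilon)\lambda_n,2\lambda_n]$ with probability $e^{-\Omega(\nu)}$, by the Chernoff bound. Take $\nu$ to be a large constant times $\ln N$, and apply a union bound to the $O(N^3)$ arrivals in one waiting time. At each sufficiently large $t$, the counts in layer 0 are then $\Omega(\nu N^\alpha)$ with probability at least $1-1/N$.

## Appendix C: Proof of Theorem 3

We again take $\Gamma=1$, and use the notation of Appendix A. Inequalities (9) and (10) hold for every $\theta\ge1$.

**Part (a).** Let $y_0\triangleq0$ and $y_{i+1}\triangleq\theta(y_i+1)+1$, so that $y_N\le\frac{\theta+1}{\theta-1}\theta^N$. For $S\subseteq\mathcal N$, define the excess

$$G_S(t)\triangleq\sum_{n\in S}V_n(t)-\sum_{i=N-|S|+1}^{N}y_i .$$

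We claim that $G_S(t)\le0$ for all $S$ and $t$. Taking $|S|=1$ then gives the first bound.

Suppose that the claim first fails at time $t+1$. Let $S$ maximize $G_S(t+1)$, and put $i\triangleq N-|S|$. The set $S$ is nonempty. Removing or adding one node cannot increase the excess. Thus $V_a(t+1)\ge y_{i+1}$ for $a\in S$, and $V_b(t+1)\le y_i$ for $b\notin S$. Counts change by at most 1 per slot, so

$$V_a(t)\ge\theta(y_i+1)\ge1\quad(a\in S),\qquad V_b(t)\le y_i+1\quad(b\notin S).$$

In particular, the source is not in $S$. In slot $t$, all links entering $S$ are idle, while all links leaving $S$ and all caches in $S$ work at full rate. Transfers inside $S$ cannot increase its total count. Hence

$$G_S(t+1)-G_S(t)\le\frac1\theta\sum_{n\in S}\lambda_n-\sum_{a\in S,\,b\notin S}c_{ab}-\sum_{n\in S}r_n\le0,$$

where the last step uses $\rho<\theta$ and (4) with $g$ the indicator of $S$. This contradicts $G_S(t)\le0<G_S(t+1)$.

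Now let $\theta=\kappa+\rho$ and $B\triangleq\theta/(\theta-1)$, so that $B-1=B/\theta$. Suppose that all counts are at most $B$ at time $t$. If $V_n(t)\le B-1$, then $V_n(t+1)\le B$. Otherwise all outgoing links of $n$ are allocated, and its cache, if any, holds the object. By (3), $(\lambda_n+c_n^{in})/\theta-r_n\le c_n^{out}$. Then (1) gives $V_n(t+1)\le\max\{V_n(t),c_n^{out}\}\le B$. The second bound follows by induction.

**Parts (b) and (c).** We first reduce (8) to an inequality for one pair of neighbors. Let

$$\Psi\triangleq\frac1{p+1}\sum_{n,k}(V_n^k)^{p+1},\qquad g_n^k\triangleq(V_n^k)^p .$$

By Taylor's theorem and $X_n\le1$,

$$\Delta\Psi\le\sum_{n,k}g_n^k\Delta V_n^k+\frac p2\sum_n(1+v_n)^{p-1}X_n .$$

If $V_n^k<1$, then $g_n^k<1$, and (10) fails by at most $\sum_b\mu_{nb}^k+r_ns_n^k$. Using (10) for all counts therefore introduces an error of at most $\ell w_n$ at node $n$. We now take expectations and apply (4) and (9). Since $r_n\sum_kg_n^ks_n^k\ge r_nv_n^p$ and $\theta>\rho$,

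$$\theta\,\mathbb E[\Delta\Psi\mid\mathcal F_t]\le\sum_{(a,b)\in\mathcal L}e_{ab}-(\theta-\rho)\sum_nr_nv_n^p+M_1\sum_nw_n(1+v_n)^{p-1},\tag{17}$$

where $M_1\triangleq\theta(\ell+pR/2)$ and

$$e_{ab}\triangleq\rho\,c_{ab}\max_k\big(g_a^k-g_b^k\big)^+-\sum_k\mu_{ab}^k\big(\theta g_a^k-g_b^k\big).$$

For single-object demand only one count moves at each node, so $\ell$ may be replaced by 1 in $R$ and $M_1$.

We will find $\delta=\delta(\theta,\rho,\kappa,p)>0$ such that all neighbors $a,b$ with $v_a\ge v_b$ satisfy

$$e_{ab}+e_{ba}\le-\delta\,c_{ab}v_a^p.\tag{18}$$

Assume this for the moment. For such neighbors, $c_{ab}v_a^p+c_{ba}v_b^p\le(1+\kappa)c_{ab}v_a^p$. With $\delta'\triangleq\min\{\delta/(1+\kappa),\theta-\rho\}$, inequality (17) becomes

$$\theta\,\mathbb E[\Delta\Psi\mid\mathcal F_t]\le\sum_nw_n\Big(M_1(1+v_n)^{p-1}-\delta'v_n^p\Big)\le\sum_nw_n\Big(M_2-\frac{\delta'}2v_n^p\Big),$$

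where $M_2\triangleq\sup_{v\ge0}\big(M_1(1+v)^{p-1}-\delta'v^p/2\big)<\infty$. Summing over $t$ slots, and using $\Psi(1)=0$ and $\Psi\ge0$, gives (8) with $M=2M_2/\delta'$.

Next, we prove (18). It is trivial if $v_a=0$. Otherwise, both sides are homogeneous of degree $p$ in the counts, and the forwarding rule is invariant under scaling them. We may thus assume $v_a=1$.

*Single-object demand, with $p\alpha_*<1$.* Put $z\triangleq V_b^p\in[0,1]$. Link $(a,b)$ is allocated, so

$$\frac{e_{ab}+e_{ba}}{c_{ab}}=\big[\rho(1-z)+z-\theta\big]+\frac{\mu_{ba}}{c_{ab}}(1-\theta z).$$

The bracket is at most $\max\{1,\rho\}-\theta<0$. This settles the cases $\mu_{ba}=0$ and $\theta z\ge1$. In the remaining case link $(b,a)$ is allocated, so $V_b>1/\theta$ and $z>\theta^{-p}$. Since $\mu_{ba}\le\kappa c_{ab}$, the right side is at most

$$(\kappa+\rho-\theta)-(\kappa\theta+\rho-1)z\le(\kappa+\rho-\theta)-(\kappa\theta+\rho-1)\theta^{-p}.$$

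This is negative if $\theta=\kappa+\rho$. It is also negative if $\theta<\kappa+\rho$, because $p\alpha_*<1$ means $\theta^p<d_*$. Thus (18) holds.

*Any number of objects, with $p<p_0$.* All counts at $a$ and $b$ lie in $[0,1]$, where $0\le x-x^p\le p-1$. Hence

$$g_a^k-g_b^k\le W_{ab}^*+(p-1),\qquad \theta g_a^k-g_b^k\ge\theta W_{ab}^k-\theta(p-1).$$

It follows that

$$e_{ab}\le c_{ab}\big[(\theta+\rho)(p-1)-(\theta-\rho)W_{ab}^*\big],$$

and the same holds with $a$ and $b$ exchanged. We have $W_{ab}^*\ge1-1/\theta$, $W_{ba}^*\ge0$ and $c_{ba}\le\kappa c_{ab}$. Therefore

$$\frac{e_{ab}+e_{ba}}{c_{ab}}\le(1+\kappa)(\theta+\rho)(p-1)-(\theta-\rho)\Big(1-\frac1\theta\Big),$$

which is negative for $p<p_0$. This proves (18), and hence part (c).

It remains to prove necessity in part (b). Let $p\alpha_*\ge1$, so that $\theta<\kappa+\rho$ and $\theta^p\ge d_*$. Consider the path of Appendix B in its original units. There $\Gamma$ and $\sum_nw_n$ are bounded independently of $h$, because $d>d_*>1$. The node in layer $j\le h$ has $w_n\ge d^{\,j-h}$, and its count is eventually at least $J\theta^{h-j}$. For all large $t$,

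$$\sum_nw_nV_n(t)^p\ge J^p\sum_{j=0}^h\Big(\frac{d_*}{d}\Big)^{h-j}\ge J^p(h+1)\Big(1+\frac1h\Big)^{-h}\ge\frac{J^p(h+1)}{e}.$$

This is unbounded in $h$, so no constant $M$ satisfies (8) on all these paths. ∎
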